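# The Price of Gibbs Variational Prediction at the Forecast Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case accuracy of the Gaussian Gibbs variational predictive when it conditions on the last observation of the series used to fit it. We consider the log score and correctly specified first-order Markov models with bounded log densities. The $d$ parameters range over a cube on which the prior is flat, the model has smoothness $s$ in these parameters, and no identification condition is imposed. Both the exact Gibbs predictive and the maximum likelihood plug-in have expected total variation error $O(\sqrt{d\log n/n})$. For fixed $d$, the globally optimized variational predictive instead has worst-case rate $n^{-\min\{1/2,\,2s/(2s+d)\}}$, which is polynomially slower exactly when $d>2s$. For Lipschitz models it is consistent if $d=o(\log n)$, and it can be inconsistent if $d$ is any positive multiple of $\log n$. The lower bounds hold with independent observations. Withholding the last observation from the fit restores the parametric rate.

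**Keywords:** Bayesian forecasting; variational inference; Gibbs posteriors; merging; same-realization prediction; lower bounds

## 1. Introduction

A common defence of variational Bayes is that errors in the posterior matter little for prediction. Frazier, Loaiza-Maya, Martin and Koo (2021) make this case for time series. They update a prior with a scoring rule, approximate the resulting Gibbs posterior variationally, and call the associated forecast the Gibbs variational predictive (GVP). Under identification and smoothness conditions, their two theorems state that the GVP merges with the exact Gibbs predictive and with the optimal predictive. No rate of merging is given.

The method is intended for heavily parameterized models, in which distant parameter values often give nearly the same fit. One would therefore like to remove the identification condition, and to show that the GVP converges as quickly as the exact predictive. Concentration theory encourages this hope, since variational posteriors concentrate in statistical distances whether or not the parameter is identified (Alquier and Ridgway, 2020; Zhang and Gao, 2020; and, for Markov models, Banerjee et al., 2021).

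However, those distances average over the conditioning state. A forecast conditions on one state, the *forecast origin*, and that state was also used in the fit. This is the distinction between same-realization and independent-realization prediction, studied for autoregressions by Ing and Wei (2003); see also Han et al. (2021) for finite chains. The guarantees for generalized or approximate Bayesian prediction known to us use additional structure. Examples are local asymptotic normality (Wang and Blei, 2019), concentration in a metric that controls the forecast at every history (McLatchie et al., 2025), convexity of the objective (Chérief-Abdellatif et al., 2019), and accurate tracking of the exact posterior (Ohn, 2026).

This paper determines how far the theory extends without such structure, in correctly specified first-order Markov models with bounded log densities. With $d$ parameters, smoothness $s$, a Gaussian family and a flat prior, the worst-case exponent for the log-score GVP is
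$$\min\Big\{\frac12,\ \frac{2s}{2s+d}\Big\}.$$
The exponent is $1/2$ for both the exact predictive and the maximum likelihood plug-in. Thus a Gaussian approximation to parameter uncertainty can forecast polynomially worse than either keeping that uncertainty or ignoring it. For Lipschitz models three parameters suffice, and $O(\log n)$ parameters can make the GVP inconsistent.

The closest negative results concern point estimators in general sequential problems. Poland and Hutter (2005) show that minimum description length predictions can incur exponentially more loss than Bayes mixtures. Foster et al. (2024) show that in-sample guarantees do not give online guarantees when covariates are chosen adaptively. Our examples have a different cause: the observations are independent, and the point estimator forecasts well.

The cause is that the variational objective evaluates the geometric mean of the forecast densities, which has total mass less than one. This missing mass is familiar from variational hidden Markov models (Beal, 2003), and related Jensen gaps are studied by Masegosa (2020) and Frazier et al. (2023). We use it to make the objective telescope, so that the last observation selects the optimizer. For the matching upper bound, we rearrange the sample path to show that the missing mass accounts for all error beyond the parametric rate.

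Section 2 defines the predictives, and Section 3 states the results. Section 4 constructs the examples, and Section 5 discusses their scope. Formal assumptions and all proofs are in Appendix A.

## 2. Setup and Gibbs Variational Prediction

### 2.1 Preliminaries and Notation

Let $(\mathcal Y,\nu)$ be a standard Borel probability space, and let $p_\theta(y|x)$, $\theta\in\mathbb R^d$, be transition densities with respect to $\nu$. We observe a Markov chain $Y_0,\dots,Y_n$, $n\ge3$, with transition density $p_\star=p_{\theta_\star}$. The forecast $P_\theta^{(n)}$ has density $p_\theta(\cdot|Y_n)$, and $P_\star^{(n)}=P_{\theta_\star}^{(n)}$.

The model is indexed by the cube $K=[-1,1]^d$, in the sense that values outside $K$ give no additional transition densities. The prior $\Pi$ has density
$$\pi(\theta)=\prod_{i=1}^d\tfrac14\exp\{-(|\theta_i|-1)_+\}.$$
It is flat on $K$, with tails added so that Gaussians have finite Kullback–Leibler divergence $\mathrm D(\cdot\|\Pi)$. We write
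$$\epsilon_n=\sqrt{d\log n/n},\qquad \alpha=\frac{2s}{2s+d}.$$
The symbols $c,C$ denote positive constants that may change between lines, and $x\lesssim y$ means $x\le Cy$.

### 2.2 Exact, Variational and Plug-In Predictives

Let $S_n(\theta)=\sum_{t=1}^n\log p_\theta(Y_t|Y_{t-1})$ and fix $w>0$. The Gibbs posterior $\Pi_w\propto e^{wS_n}\Pi$ maximizes
$$\mathcal L(Q)=w\int S_n\,dQ-\mathrm D(Q\|\Pi)$$
over all distributions. The variational posterior $\widehat Q$ maximizes $\mathcal L$ over a family $\mathcal Q$, to within $1/n$. The exact Gibbs predictive and the GVP are
$$P_{\Pi_w}^{(n)}=\int P_\theta^{(n)}\,d\Pi_w,\qquad P_Q^{(n)}=\int P_\theta^{(n)}\,d\widehat Q.$$

We use two further benchmarks. The plug-in is $P_{\hat\theta}^{(n)}$, where $\hat\theta$ is any maximizer of $S_n$. The *lagged GVP* fits $\widehat Q$ to $Y_0,\dots,Y_{n-1}$, but still conditions its forecast on $Y_n$. All optimizers are chosen measurably, for every possible sample.

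## 3. Prediction at the Forecast Origin

### 3.1 Overview

Assumptions 1–3 in Appendix A.1 require the following. The log densities are bounded by $L$ and have integer smoothness $s\ge1$ in $\theta$, with constant $L$; the case $s=1$ is Lipschitz continuity. The model is correctly specified. The family $\mathcal Q$ contains the diagonal Gaussians. We begin with the benchmarks.

**Theorem 1.** *Under Assumptions 1–3, let $P$ be the exact Gibbs predictive, the plug-in, or the lagged GVP. Then*
$$\mathbb E\,d_{\rm TV}\{P,P_\star^{(n)}\}\le C\epsilon_n,$$
*where $C$ depends only on $L$ and $w$.*

The first and third cases follow quickly from concentration. The plug-in needs more work, because one observation can move $\hat\theta$ across the parameter space.

### 3.2 Accuracy of the GVP

Define the variational variance of the log forecast at the origin by
$$V_n=\int \operatorname{Var}_{\theta\sim\widehat Q}\{\log p_\theta(y|Y_n)\}\,d\nu(y).$$

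**Theorem 2.** *Under Assumptions 1–3,*
$$\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\le C(\epsilon_n+\mathbb EV_n)\le C'(\epsilon_n+\epsilon_n^{2\alpha}).$$
*Here $C$ depends only on $L,w$, and $C'$ only on $L,w,s,d$. For $s=1$, $C'$ does not depend on $d$.*

Concentration and smoothness directly give the bound $\epsilon_n^{\alpha}$. The first inequality in Theorem 2 doubles that exponent, up to the parametric limit. The next result shows that the exponent cannot be improved further.

**Theorem 3.** *Let $\mathcal Q$ be the diagonal Gaussians or all Gaussians. Fix $L,w>0$ and integers $s\ge1$ and $d>2s$. There is a constant $\kappa$ with the following properties.*

*(i) For every large $n$ there is a model satisfying Assumptions 1–2, with i.i.d. observations, such that with probability tending to one*
$$d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\ge n^{-2s/(2s+d)}(\log n)^{-\kappa}.\tag{1}$$

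*(ii) There is a single such model, not depending on $n$, in which $\theta_\star$ uniquely maximizes the expected score and (1) holds with probability tending to one along a subsequence.*

No forecast improves on $n^{-1/2}$ in the worst case, by the usual two-point argument for a coin of unknown bias. Hence, for either Gaussian family and fixed $d,s$,
$$\sup\ \mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}=n^{-\min\{1/2,\ 2s/(2s+d)\}+o(1)},$$
where the supremum is over models and processes satisfying Assumptions 1–2. For $d>2s$, Theorem 1 shows that this is also the worst-case rate of merging between $P_Q^{(n)}$ and $P_{\Pi_w}^{(n)}$.

**Theorem 4.** *Fix $s=1$ and $L,w>0$.*

*(i) Under Assumptions 1–3, if $d=o(\log n)$, then $\mathbb E\,d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\to0$, uniformly over models.*

*(ii) Let $\mathcal Q$ be either Gaussian family and let $\eta>0$. There are $c>0$ and models satisfying Assumptions 1–2, with $d=\lceil\eta\log n\rceil$ and i.i.d. observations, such that the GVP refitted at each origin satisfies*
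$$\Pr\Big[\min_{n/2\le t\le n}d_{\rm TV}\{P_Q^{(t)},P_\star^{(t)}\}\ge c\Big]\to1 .$$

By comparison, the three predictives in Theorem 1 are consistent whenever $d=o(n/\log n)$. By Pinsker's inequality, the GVP in part (ii) also loses at least $2c^2$ in conditional expected log score at each of these origins. It is therefore inferior in the score used to fit it.

**Remark 1.** The variational posterior concentrates at rate $\epsilon_n$ in all these examples, in the state-averaged distance of Lemma 1. If that distance dominates $\|\theta-\theta_\star\|_\infty$ uniformly on $K$, Lipschitz continuity gives the GVP the rate $\epsilon_n$ as well. The examples show that some such link is needed to pass from concentration to merging, as Frazier et al. (2021) do.

## 4. A Toy Model with a Telescoping Score

Under $\nu$, an observation $y$ has four independent uniform components:
$$a(y)\in\{0,1\},\quad b(y)\in\{-1,1\},\quad g(y)\in\{1,\dots,M\},\quad\omega(y)\in[0,2\pi).$$
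The data are i.i.d. from $\nu$. We call $g(y)$ the label of $y$.

Choose distinct points $m_0=0,m_1,\dots,m_M$ in $\mathbb Z^k$, where $k\le d$. *Cell* $j$ consists of the $\theta$ whose local coordinate $u=\theta_{1:k}/r-m_j$ satisfies $\|u\|_\infty<1/2$. Its *core* is the part with $\|u\|_\infty\le1/4$.

Let $\chi:\mathbb R^k\to[0,1]$ be smooth and 10-Lipschitz in $\|\cdot\|_\infty$, equal to one for $\|u\|_\infty\le1/4$ and to zero for $\|u\|_\infty\ge0.45$. Mollifying $\min\{1,10(0.4-\|u\|_\infty)_+\}$ gives such a function. Put $\zeta(u)=(\|u\|_2^2/k-1/n)_+^s$. For an amplitude $\delta\le1$, define
$$(h(\theta),z(\theta))=\begin{cases}\big(1-\chi(40u),\ \delta\chi(u)\big)&\text{in cell }j\ge1,\\ \big(1-\chi(40u)\{1-\zeta(u)\},\ 0\big)&\text{in cell }0,\\ (1,0)&\text{elsewhere.}\end{cases}$$

Let $I_0(z)=(2\pi)^{-1}\int_0^{2\pi}e^{z\cos\omega}d\omega$, and set
$$\phi(z)=\log\frac{1+I_0(z)}2,\qquad\psi(z)=\log\Big(1+\frac{e^{\phi(z)}-1}M\Big).$$
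For $0\le z\le1$ we have $z^2/10\le\phi(z)\le z^2$ and $z^2/(16M)\le\psi(z)\le z^2/M$. For $\theta$ in cell $j$, define
$$\begin{aligned}\log p_\theta(y|x)={}&\delta h\,b(y)-\log\cosh(\delta h)\\&+\mathbb I\{g(x)=j\}\big[z\,a(y)\cos\{\beta\theta_d+\omega(y)\}-\phi(z)\big]\\&+\phi(z)\,\mathbb I\{g(y)=j\}-\psi(z).\end{aligned}\tag{2}$$
Outside the cells, keep only the first line. The three lines are normalized log densities for $b$, $(a,\omega)$ and $g$, respectively. The model is correctly specified, with $\theta_\star=0$.

The terms in $\phi$ telescope. Put
$$B=\sum_{t=1}^nb(Y_t),\qquad Z_j=\sum_{t=1}^n\mathbb I\{g(Y_{t-1})=j\}\,a(Y_t)e^{\mathrm i\omega(Y_t)},$$
and $\mu(h)=\delta hB-n\log\cosh(\delta h)$. Then
$$S_n(\theta)=\mu(h)-n\psi(z)+z\operatorname{Re}(Z_je^{\mathrm i\beta\theta_d})+\phi(z)\big[\mathbb I\{g(Y_n)=j\}-\mathbb I\{g(Y_0)=j\}\big].\tag{3}$$

The proof makes the following description precise. The first term confines a Gaussian to one cell, and cell 0 is too narrow to be chosen. The second term is the same in all other cells. The third oscillates too quickly for the Gaussian to exploit. The last term therefore selects the cell labelled $g(Y_n)$, which is the only cell whose forecast of $a(Y_{n+1})$ is biased.

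We use two choices of the constants.

| | $k$ | $r$ | $\beta$ | $\delta$ | $M$ |
|---|---|---|---|---|---|
| Design A (Theorem 3) | $d$ | $n^{-1/(2s+d)}$ | $(\log n)^{d+2}/r$ | $\beta^{-s}/\log n$ | $\lceil n\delta^2\log^2n\rceil$ |
| Design B (Theorem 4) | $d-1$ | $1/\lceil e^{4/\eta}\rceil$ | $\delta^{-1/2}$ | small constant | $n^3$ |

In Design A, $M=o\{(r\log n)^{-d}\}$, so we can place all cells in $[-1/\log n,1/\log n]^d$. In Design B, $r^{-k}>M+1$ for large $n$, so we can place them in $[-1,1]^k\times\mathbb R$.

## 5. Discussion

In the class studied here, Gaussian variational approximation preserves the parametric forecasting exponent exactly when $d\le2s$. Above that threshold, the loss comes from using $Y_n$ both to choose the approximation and to condition the forecast. An evaluation with the fit held fixed would not reveal it. Lagging the fit by one observation removes it.

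The lower bounds concern constructed models, Gaussian families, a flat prior and global optimization. We do not claim that the effect occurs in the applications of Frazier et al. (2021), or at the local optima reached by stochastic gradient ascent. The upper bounds use correct specification, the log score, one lag and bounded log densities. Other scores, non-Gaussian mean-field families and the exact logarithmic factor remain open.

## Appendix A. Theoretical Results

### A.1 Assumptions and Discussion

Lipschitz constants refer to $\|\cdot\|_\infty$.

**Assumption 1.** Every $p_\theta$ equals $p_{\theta'}$ for some $\theta'\in K$. For all $x,y$, the map $\theta\mapsto\log p_\theta(y|x)$ is bounded by $L$ and $L$-Lipschitz on $\mathbb R^d$. On $K$, its partial derivatives of order less than $s$ are bounded by $L$ and $L$-Lipschitz.

**Assumption 2.** The chain has transition density $p_{\theta_\star}$ with $\theta_\star\in K$, and the density of $Y_0$ lies in $[e^{-L},e^L]$.

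**Assumption 3.** The family $\mathcal Q$ contains all Gaussians with diagonal covariance.

A stationary start satisfies Assumption 2. Throughout, write
$$f_\theta(x,y)=\log\frac{p_\theta(y|x)}{p_\star(y|x)},\qquad e_\theta(x)^2=\int f_\theta(x,y)^2d\nu(y),\qquad\|f_\theta\|^2=\int e_\theta^2\,d\nu,$$
and $\Lambda_n(\theta)=S_n(\theta)-S_n(\theta_\star)$. Since $|f_\theta|\le2L$, we have $d_{\rm TV}\{P_\theta^{(n)},P_\star^{(n)}\}\lesssim e_\theta(Y_n)$.

### A.2 Preliminary Results

The first lemma is a standard concentration bound.

**Lemma 1.** *Let $Q$ be $\widehat Q$, $\Pi_w$, or the point mass at $\hat\theta$. Under Assumptions 1–3, $\int\|f_\theta\|^2dQ\le C\epsilon_n^2$ with probability at least $1-1/n$. The bound also holds in expectation.*

The second shows that the fitted log ratio is small at randomly placed pairs of observations.

**Lemma 2.** *Let $Q$ be as in Lemma 1. Let $0\le T<T'\le n$ be independent of the data, with $\Pr(T=t,T'-T=l)\le C_0q_l/n$ for a probability vector $(q_l)$. Then*
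$$\mathbb E\int f_\theta(Y_T,Y_{T'})^2dQ+\mathbb E\iint f_\theta(y,Y_{T'})^2d\nu(y)\,dQ\lesssim C_0\epsilon_n^2.$$

The third bounds a local envelope, of the kind used by Giné and Koltchinskii (2006). Its proof applies a leverage argument, familiar from linear bandits and from Russo and Van Roy (2013), on each part of a partition of $K$.

**Lemma 3.** *Let $F_t(x)=\sup\{e_\theta(x)^2:\|f_\theta\|^2\le t\}$. Under Assumption 1, $\int F_t\,d\nu\le Ct^\alpha$ for all $t>0$. The constant depends only on $L,s,d$, and only on $L$ when $s=1$.*

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** The Gaussian $Q_0=N(\theta_\star,n^{-2}I)$ satisfies $\int\Lambda_ndQ_0\ge-Ld$ and $\mathrm D(Q_0\|\Pi)\lesssim d\log n$. Comparison with $Q_0$, or with $\theta_\star$ for the plug-in, gives
$$\int\Lambda_n\,dQ\ge-Cd\log n.\tag{4}$$

Because the log densities are bounded, $\int\sqrt{p_\theta p_\star}(y|x)\,d\nu(y)\le1-c\,e_\theta(x)^2$. Using also $\sqrt{p_\theta p_\star}\ge e^{-L}$, we obtain
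$$\mathbb E\big[e^{\{f_\theta(Y_t,Y_{t+1})+f_\theta(Y_{t+1},Y_{t+2})\}/2}\,\big|\,Y_t\big]\le1-c\|f_\theta\|^2.$$
Hence $\mathbb Ee^{\Lambda_n(\theta)/2}\le e^{-cn\|f_\theta\|^2}$.

Apply Markov's inequality on a $1/n$-net of $K$ with at most $(2n+1)^d$ points, and extend by Lipschitz continuity. With probability at least $1-1/n$,
$$\Lambda_n(\theta)/2+cn\|f_\theta\|^2\le Cd\log n\quad\text{for all }\theta.$$
Integrate against $Q$ and use (4). The bound in expectation follows because $\|f_\theta\|\le2L$. ∎

**Proof of Lemma 2.** Let $\varphi_\theta(x,x')$ be either $f_\theta(x,x')^2$ or $\int f_\theta(y,x')^2d\nu(y)$. In both cases $0\le\varphi_\theta\le4L^2$ and $\iint\varphi_\theta\,d\nu\,d\nu=\|f_\theta\|^2$.

Fix $l$. Each pair $(t,t+l)$ has an index within distance one of at most eight other such pairs. We can therefore split the pairs into nine groups, within which indices from different pairs differ by at least two.

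Condition on the observations not used by a group. The pairs in that group are then independent, with densities at most $e^{8L}$ relative to $\nu\otimes\nu$. Consequently,
$$\mathbb E\exp\Big\{\frac1{4L^2}\sum_{\rm group}\varphi_\theta(Y_t,Y_{t+l})\Big\}\le e^{Cn\|f_\theta\|^2}.$$
Using the same net as before and summing over groups gives
$$\mathbb E\sup_\theta\Big\{\sum_t\varphi_\theta(Y_t,Y_{t+l})-Cn\|f_\theta\|^2\Big\}\lesssim d\log n.$$
By Lemma 1, $\mathbb E\int\sum_t\varphi_\theta(Y_t,Y_{t+l})\,dQ\lesssim d\log n$. Multiply by $C_0q_l/n$ and sum over $l$. ∎

**Proof of Lemma 3.** We may assume $t<1$. By continuity and monotone convergence, it suffices to bound the maximum over a finite set of $\theta\in K$ with $\|f_\theta\|^2\le t$.

Split $K$ into $R^d$ equal cubes, where $R=\lfloor t^{-1/(2s+d)}\rfloor$. On each cube, approximate $f_\theta(x,y)$ by its Taylor polynomial in $\theta$ of degree $s-1$. The uniform error is at most $\rho=CR^{-s}$. The number of coefficients is $N=\binom{d+s-1}{d}$, which equals one when $s=1$.

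Let $A_j$ be the set of $x$ whose maximizer lies in cube $j$, with ties broken by a fixed rule. Let $\Gamma_j(x)$ be the Gram matrix of the Taylor coefficients in $L^2\{\nu(dy)\}$, and put $\Sigma_j=\int_{A_j}\Gamma_j\,d\nu$. For almost every $x\in A_j$, the kernel of $\Gamma_j(x)$ contains that of $\Sigma_j$. Thus, for all vectors $v$,
$$v'\Gamma_j(x)v\le\operatorname{tr}\{\Sigma_j^+\Gamma_j(x)\}\,v'\Sigma_jv,\qquad\int_{A_j}\operatorname{tr}(\Sigma_j^+\Gamma_j)\,d\nu\le N,$$
where $\Sigma_j^+$ is the pseudo-inverse.

If $v$ is the vector of monomials of an admissible $\theta$ in cube $j$, then $v'\Sigma_jv\le2t+2\rho^2\nu(A_j)$ and $e_\theta(x)^2\le2\rho^2+2v'\Gamma_j(x)v$. The integral of the maximum is therefore at most
$$2\rho^2+4N(R^dt+\rho^2)\lesssim t^\alpha.\qquad∎$$

### A.4 Proofs of Theorems in Section 3

We prove Theorem 2 first, since its argument also covers the plug-in.

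**Proof of Theorem 2.**

*Part 1: Rearranging the path.* For a finite path $\mathbf y$, define
$$H(\mathbf y)=\sup_{Q\in\mathcal Q}\Big\{\int\sum_tf_\theta(y_{t-1},y_t)\,dQ-w^{-1}\mathrm D(Q\|\Pi)\Big\}.$$
Draw $1\le I<J\le n$ uniformly, and draw $y\sim\nu$, independently of each other and of the data. Consider the three paths
$$\begin{aligned}\mathbf Y&=(Y_{0:I-1},\,Y_{I:J-1},\,Y_{J:n}),\\ \mathbf Y'&=(Y_{0:I-1},\,Y_{J:n},\,Y_{I:J-1}),\\ \mathbf Y''&=(Y_{0:I-1},\,Y_{J:n},\,y,\,Y_{I:J-1}).\end{aligned}$$
Put $W=H(\mathbf Y')-H(\mathbf Y)$. Then $|W|\le8L$, and $W$ does not depend on $y$.

Let $J'=I+n+1-J$. The map $(\mathbf Y,I,J)\mapsto(\mathbf Y',I,J')$ is an involution that reverses the sign of $W$. It preserves the product of $\nu^{n+1}$ and the uniform law of the cut points. It also changes only two transition factors in the density of the path. Hence
$$\mathbb EW_+\le e^{4L}\,\mathbb EW_-.\tag{5}$$

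Let $\bar f=\int f_\theta\,d\widehat Q$, and let $\tilde f$ be the corresponding average for a variational posterior fitted to $\mathbf Y''$. Using each fit as a candidate for the next path gives
$$\begin{aligned}H(\mathbf Y'')&\ge H(\mathbf Y)-\tfrac1{wn}+\bar f(Y_n,y)+\bar f(y,Y_I)+\bar f(Y_{I-1},Y_J)-\bar f(Y_{I-1},Y_I)-\bar f(Y_{J-1},Y_J),\\ H(\mathbf Y')&\ge H(\mathbf Y'')-\tfrac1{wn}+\tilde f(Y_n,Y_I)-\tilde f(Y_n,y)-\tilde f(y,Y_I).\end{aligned}$$
Adding these inequalities yields
$$\bar f(Y_n,y)\le W+\xi(y),\tag{6}$$
where $\xi(y)$ is $2/(wn)$ plus the absolute values of the other seven terms. In particular, $\xi$ is bounded.

Each of $I,J,J'$ takes any given value with probability at most $2/n$, and each pair $(I,J)$ has probability $2/\{n(n-1)\}$. Lemma 2 therefore applies to the four terms of $\xi$ involving $\bar f$.

The three terms involving $\tilde f$ use positions $J'-1,J',J'+1$ of $\mathbf Y''$. Given $(I,J)$, the law of $\mathbf Y''$ has bounded density relative to that of $(Y_0,\dots,Y_{n+1})$. Lemma 2, with $n+1$ in place of $n$, applies to these terms too. With $\bar\xi=\int\xi\,d\nu$, the Cauchy–Schwarz inequality gives
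$$\mathbb E\bar\xi\lesssim\epsilon_n.\tag{7}$$

*Part 2: The missing mass.* Put
$$G=1-\int p_\star(y|Y_n)e^{\bar f(Y_n,y)}d\nu(y).$$
Jensen's inequality and Taylor's theorem give $0\le\int e^{f_\theta}d\widehat Q-e^{\bar f}\lesssim\operatorname{Var}_{\widehat Q}(f_\theta)$. Thus $0\le G\lesssim V_n$. Also $1-G\ge e^{-2L}$.

Exponentiate (6) and integrate against $p_\star(\cdot|Y_n)$. This gives $1-G\le e^W(1+C\bar\xi)$, so $W_-\lesssim G+\bar\xi$. By (5) and (7),
$$\mathbb EW_+\lesssim\mathbb EV_n+\epsilon_n.$$
The density of $P_Q^{(n)}$ exceeds $p_\star e^{\bar f}$ by a nonnegative function of total mass $G$. Using (6) again,
$$d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\le G+\int p_\star(e^{\bar f}-1)_+\,d\nu\lesssim G+W_++\bar\xi.$$
Taking expectations proves the first inequality.

*Part 3: The variance.* Let $t=C\epsilon_n^2$ be the bound in Lemma 1. On the event of that lemma, $\widehat Q(\|f_\theta\|^2>2^{j-1}t)\le2^{1-j}$, and so
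$$V_n\le\int e_\theta(Y_n)^2d\widehat Q\le\sum_{j\ge0}2^{1-j}F_{2^jt}(Y_n).$$
The density of $Y_n$ is at most $e^L$, and $\alpha\le2s/(2s+1)<1$. Lemma 3 now gives $\mathbb EV_n\lesssim\epsilon_n^{2\alpha}+1/n$. ∎

**Proof of Theorem 1.** For the plug-in, repeat Parts 1 and 2 above with $H(\mathbf y)=\max_\theta\sum_tf_\theta(y_{t-1},y_t)$ and with point masses as the fits. In this case $G=0$.

Next, let $Q^-$ be the exact or variational posterior based on $Y_0,\dots,Y_{n-1}$. Given those observations, $Y_n$ has density at most $e^L$. Lemma 1 therefore gives $\mathbb E\int e_\theta(Y_n)^2dQ^-\lesssim\epsilon_n^2$, which proves the claim for the lagged GVP. The exact posterior at time $n$ has density at most $e^{2wL}$ relative to the exact posterior at time $n-1$, so the same bound applies to it. ∎

**Proof of Theorem 3.** Parts 1–4 treat Designs A and B together, for large $n$.

In Design A, the bounds and Lipschitz constants in Assumption 1 are $O(\delta\beta^s)=O(1/\log n)$. In Design B they are at most $C\delta(r^{-1}+\beta)$, with $C$ independent of $d$, and this is below $L$ for small $\delta$. Every transition density is attained in $K$; in Design B this uses periodicity in $\theta_d$ and $\beta\ge\pi$. Thus Assumptions 1–2 hold.

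Write $\lambda=\log\log n$. With probability tending to one,
$$B^2\le n\sqrt\lambda,\qquad\delta\max_j|Z_j|\le1,\qquad g(Y_0)\ne g(Y_n).\tag{8}$$
The first statement follows from Chebyshev's inequality, and the third from $M\to\infty$. For the second, the summands of $Z_j$ are independent, centred and bounded by one, with variance at most $1/M$. In Design A, Bernstein's inequality gives $\Pr(\delta|Z_j|>1)\le4e^{-c\log^2n}$, and a union bound applies. In Design B, all observed labels are distinct with probability tending to one, in which case $\max_j|Z_j|\le1$.

We work on these events. By (3) and $\log\cosh x\ge x^2/3$ for $|x|\le1$,
$$|S_n-\mu(h)|\le3,\qquad S_n\le o(\lambda)-n\delta^2h^2/6.\tag{9}$$

*Part 1: $\widehat Q$ occupies one cell.* Let $Q_0$ give $\theta_{1:k}$ the law $N(rm_1,(r/\log n)^2I)$. In Design B, let $\theta_d$ be an independent standard normal under $Q_0$. Then $Q_0(h\ne0)=o(1/n)$. Since $|S_n|\le Ln$, comparing $\widehat Q$ with $Q_0$ gives
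$$\frac{wn\delta^2}6\int h^2d\widehat Q+\mathrm D(\widehat Q\|\Pi)\le k\log(1/r)+k\lambda+Ck+o(\lambda).\tag{10}$$

Let $\sigma_i$ be the standard deviation of $\theta_i/r$ under $\widehat Q$. Marginalization and subadditivity of entropy give $\mathrm D(\widehat Q\|\Pi)\ge-\sum_{i\le k}\log(r\sigma_i)-Ck$. The right side of (10) is $O(\log^2n)$, and $n\delta^2\ge\sqrt n$ in both designs. Hence
$$\int h^2d\widehat Q\le n^{-1/3},\qquad-\sum_{i\le k}\log\sigma_i\le k\lambda+Ck+o(\lambda).\tag{11}$$

For $i\le k$, it follows that $\theta_i/r$ lies within $1/80$ of an integer with probability at least $1-n^{-1/3}$. Consider these intervals around the integers, other than the one nearest the Gaussian mean. Each has no more mass than the adjacent gap on the side of the mean. Indeed, the gap is longer, and the density on it is at least as large.

The nearest interval therefore has mass at least $1-2n^{-1/3}$. It must contain the mean, and a standard normal $N$ satisfies $\Pr(\sigma_i|N|>1/40)\le2n^{-1/3}$. This forces $\sigma_i\le1/(20\sqrt{\log n})$. The Gaussian tail bound then puts $\theta_i/r$ within $1/4$ of one integer with probability at least $1-2n^{-8}$. Since $h=1$ outside the cells, there is a cell $j$ with
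$$\widehat Q(\text{core of cell }j)\ge1-n^{-4}.\tag{12}$$

Suppose that $j=0$. In that cell $h\ge\zeta$, so (11) gives $\|u\|_2^2\le Ck\,n^{-1/(6s)}$ with probability at least $1/2$. Every $\sigma_i$, $i\le k$, is then at most $C\sqrt k\,n^{-1/(12s)}$. This contradicts the second inequality in (11). Thus $j\ge1$.

*Part 2: The oscillation averages out.* Let $\tau$ be the standard deviation of $\theta_d$ under $\widehat Q$. We claim that
$$\delta\max_{j'}|Z_{j'}|\,e^{-\beta^2\tau^2/2}\le\delta^2/100.\tag{13}$$

In Design A, all $\sigma_i\le1$, so (11) gives $\sigma_d\ge(\log n)^{-d-1}$. Hence $\beta\tau\ge\log n$, which proves (13).

In Design B, replace $\theta_d$ by an independent standard normal, keeping the marginal of the other coordinates. The new distribution lies in $\mathcal Q$. Since $h$ does not involve $\theta_d$, (9) shows that the expected score changes by at most 6. Divergence from a product measure is superadditive, so near-optimality gives $\mathrm D(\widehat Q_d\|\Pi_d)\le6w+C$ for the last marginals. Thus $\tau\ge c(w)>0$, independently of $\delta$. The left side of (13) is at most $\delta e^{-c(w)^2/(2\delta)}$, which proves the claim for small $\delta$.

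*Part 3: The last label selects the cell.* For $j'\ge1$, let $Q_{j'}$ be the translate of $\widehat Q$ that carries cell $j$ to cell $j'$. It belongs to $\mathcal Q$ and has the same entropy as $\widehat Q$. The prior is flat on the cells in the translated coordinates. By (12) and Cauchy–Schwarz, its expected log density changes by $O(kn^{-2})$.

On the core we have $z=\delta$. Also $|\int e^{\mathrm i\beta\theta_d}dQ_{j'}|=e^{-\beta^2\tau^2/2}$. Equations (3), (12) and (13) therefore give
$$\mathcal L(Q_{j'})=A+w\phi(\delta)\big[\mathbb I\{g(Y_n)=j'\}-\mathbb I\{g(Y_0)=j'\}\big]+E_{j'},$$
where $A$ does not depend on $j'$ and $|E_{j'}|\le w\delta^2/100+o(1/n)$.

If $j\ne g(Y_n)$, translating to cell $g(Y_n)$ would increase $\mathcal L$ by at least
$$w\delta^2(1/10-1/50)-o(1/n)>1/n.$$
This contradicts the definition of $\widehat Q$. Hence $j=g(Y_n)$.

*Part 4: The forecast.* Consider the event $\{a(Y_{n+1})=1\}$, whose true probability is $1/2$. By (2), its probability under $P_\theta^{(n)}$ is $I_0(z)/\{1+I_0(z)\}\ge1/2$ in cell $g(Y_n)$, and $1/2$ elsewhere. On the core of that cell it exceeds $1/2+\delta^2/19$. By (12),
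$$d_{\rm TV}\{P_Q^{(n)},P_\star^{(n)}\}\ge\delta^2/20.\tag{14}$$
In Design A this proves (i), with $\kappa=2s(d+2)+3$.

*Part 5: A single model.* Take copies of Design A for sample sizes $n_1<n_2<\cdots$. Give each copy its own independent observation components, and add their log densities, using a common $\theta$.

Each copy has zero log density on a neighbourhood of $\theta=0$. For a fixed copy, the supremum of its score over $n$ observations is $O_p(1)$ as $n\to\infty$. This follows from (3), since $\mu(h)\le CB^2/n$ and $z|Z_j|-n\psi(z)\le4M|Z_j|^2/n$.

We can therefore choose $n_i$ increasing so quickly that:

1. the bounds and Lipschitz constants of the copies sum to at most $L$;
2. the log densities of all earlier copies vanish on $[-1/\log n_i,1/\log n_i]^d$;
3. with probability at least $1-1/i$, the total score of the earlier copies at time $n_i$ is everywhere at most $\sqrt{\log\log n_i}$;
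4. the absolute log densities of all later copies sum to at most $n_i^{-3}$.

The combined model satisfies Assumptions 1–2. It gives the true transition density only at $\theta=0$, because the sets on which the individual copies do so shrink to that point. Thus $\theta_\star=0$ uniquely maximizes the expected score.

At $n=n_i$, formula (3) holds on the cells of copy $i$ up to $n^{-2}$. The second inequality in (9) holds everywhere with probability tending to one, and $|S_n|\le Ln$. These are the only properties of the score used in Parts 1–3 for Design A. Part 4, applied to the components of copy $i$, proves (ii). ∎

**Proof of Theorem 4.** For $s=1$, the constant in Theorem 2 does not depend on $d$. Moreover, $(d\log n/n)^{2/(d+2)}\to0$ when $d=o(\log n)$. This proves (i).

For (ii), use Design B. With probability tending to one, the labels of $Y_0,\dots,Y_n$ are distinct and, by Kolmogorov's inequality, every partial sum of $B$ has square at most $n\sqrt\lambda$. On this event, Parts 1–4 of the preceding proof apply to every sample size $t\in[n/2,n]$, with only the constants in (9) and (10) changed. Thus (14) holds at all these origins, with $c=\delta^2/20$. ∎

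## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48, 1475–1497.

Banerjee, I., Rao, V. A. and Honnappa, H. (2021). PAC-Bayes bounds on variational tempered posteriors for Markov models. *Entropy*, 23, 313.

Beal, M. J. (2003). *Variational Algorithms for Approximate Bayesian Inference*. PhD thesis, University College London.

Chérief-Abdellatif, B.-E., Alquier, P. and Khan, M. E. (2019). A generalization bound for online variational inference. *Asian Conference on Machine Learning*. arXiv:1904.03920.

Foster, D. J., Han, Y., Qian, J. and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.

Frazier, D. T., Loaiza-Maya, R. and Martin, G. M. (2023). Variational Bayes in state space models: Inferential and predictive accuracy. *Journal of Computational and Graphical Statistics*, 32, 793–804.

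Frazier, D. T., Loaiza-Maya, R., Martin, G. M. and Koo, B. (2021). Loss-based variational Bayes prediction. arXiv:2104.14054. Published in *Journal of Computational and Graphical Statistics*, 34 (2025), 84–95.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 1143–1216.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. *Journal of Multivariate Analysis*, 85, 130–155.

Masegosa, A. R. (2020). Learning under model misspecification: Applications to variational and ensemble methods. *Advances in Neural Information Processing Systems*, 33.

McLatchie, Y., Fong, E., Frazier, D. T. and Knoblauch, J. (2025). Predictive performance of power posteriors. *Biometrika*. arXiv:2408.08806.

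Ohn, I. (2026). Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

Poland, J. and Hutter, M. (2005). Asymptotics of discrete MDL for online prediction. *IEEE Transactions on Information Theory*, 51, 3780–3795.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, 26.

Wang, Y. and Blei, D. M. (2019). Variational Bayes under model misspecification. *Advances in Neural Information Processing Systems*, 32.

Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Annals of Statistics*, 48, 2180–2207.
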